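# PARTIAL CALMNESS OF ORDER ONE HALF IS GENERIC AND SHARP FOR DEFINABLE BILEVEL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study bilevel programming problems of any dimension whose lower level may be nonconvex and need not satisfy a constraint qualification. The data are $C^3$ and definable (for instance polynomial), the follower's variable lies in a compact set, and the upper level constraints involve only the leader's variable. After almost every polynomial perturbation of a fixed degree, the square root of the follower's optimality gap is an exact penalty at every local solution. A Kuhn-Tucker type condition also holds there if the leader's set is convex and the follower's unperturbed constraints define a polytope.

Ordinary partial calmness of the combined program is known to be generic when the leader has one variable. We show that it fails on an open set of problems as soon as each player has two. On that set every exponent above one half fails, and so does M-stationarity. For a follower on a fixed polytope we find the sign condition that replaces M-stationarity.

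**1. Introduction.** We consider the *bilevel programming problem*

$$\text{(BP)}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in\Omega_1,\ \ y\in S(x),$$

where $\Omega_1\subset R^n$, $\Omega_2\subset R^m$, and $S(x)$ is the set of global solutions of

$$(P_x)\qquad \text{minimize } g_0(x,y)\quad\text{over } Y(x):=\{y\in\Omega_2: g_i(x,y)\le 0,\ i=1,\dots,q\}.$$

The case $q=0$ is allowed. Let $V(x)$ be the optimal value of $(P_x)$. On the set $\Gamma:=\{(x,y):x\in\Omega_1,\ y\in Y(x)\}$ define the gap $\Delta(x,y):=g_0(x,y)-V(x)$.

Ye and Ye (1997) studied the case in which $(P_x)$ is equivalent to its first order conditions. They perturbed these conditions and introduced the stability property now called calmness. From it they obtained an exact penalty and the multiplier rule now called M-stationarity. For convex quadratic lower levels with polyhedral data, calmness is automatic. It is natural to ask how much of this theory holds for a typical problem without convexity, where the first order conditions no longer describe $S(x)$ (Mirrlees 1999).

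We call a local solution $\bar z=(\bar x,\bar y)$ *partially calm of order $\alpha$ relative to* $\Gamma'\subset\Gamma$ if there is $\mu\ge0$ such that

$$f(z)+\mu\,\Delta(z)^{\alpha}\ge f(\bar z)\qquad\text{for all } z\in\Gamma' \text{ near }\bar z. \tag{1}$$

For $\alpha=1$ and $\Gamma'=\Gamma$ this is the exact penalty form of the partial calmness of Ye and Zhu (1995). That property is restrictive (Henrion and Surowiec 2011). Ye and Zhu (2010) therefore proposed the *combined program*, in which $\Gamma'$ contains only the pairs where $y$ is stationary for $(P_x)$. Ma, Yao, Ye and Zhang (2023) shrank $\Gamma'$ further by second order conditions.

Building on Jongen and Shikhman (2012), Ke, Yao, Ye and Zhang (2022) proved that the combined program is generically partially calm of order one when $n=1$. Their proof uses the classification of singularities in one-parameter optimization. The same restriction appears in the recent account of Bai, Yao, Ye and Zhang (2026).

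In higher dimension, Allende and Still (2013) described the generic structure of the first order relaxation, which ignores global optimality in $(P_x)$. For equilibrium constraints, exact penalties with an unspecified exponent follow from subanalyticity (Luo, Pang, Ralph and Wu 1996), and square root penalties follow from uniform error bounds (Ye, Zhu and Zhu 1997). Regularity of the lower level at every $x$ cannot be expected, however; see Bolte, Le, Pauwels and Vaiter (2024) and Jiang, He, Hong and Zhang (2026).

In this paper we obtain the following results. The positive ones assume definable $C^3$ data and compact $\Omega_2$. "Generic" refers to the polynomial perturbations of Definition 2.2, not to the Whitney topology.

* For all $n,m,q$, every local solution of a generic problem is partially calm of order $1/2$ relative to $\Gamma$. At such a solution the follower has at most $n+1$ optimal responses, with quadratic growth at each (Theorem 3.1).
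* If moreover $\Omega_1$ is convex and $\Omega_2$ is a polytope, every local solution of a generic problem satisfies a multiplier rule in which $f$ has coefficient one (Theorem 3.2). For $q=0$ we add a sign condition (Theorem 4.1). It cannot be improved when the critical cone is an orthant (Proposition 4.1).
* For all $n,m\ge2$ there is a $C^2$-open set of problems whose combined program is not partially calm of any order $\alpha>1/2$ at any global solution. These solutions are not even C-stationary (Theorem 4.2). Thus the theorem of Ke et al. does not extend to $n=2$. Order one does remain generic for every $n$ if the follower chooses from a fixed interval (Corollary 4.1).

Deriving calmness from differentiability of a value function goes back to Clarke (1983). Counting dimensions of normal bundles is the method of Bolte, Daniilidis and Lewis (2011) and Drusvyatskiy, Ioffe and Lewis (2016). We treat the follower's objective and constraints symmetrically, as Günzel, Jongen and Stein (2008) do in semi-infinite programming. The main new step is Lemma 3.3, which removes the need to classify singularities.

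Section 2 collects the tools. The generic results are proved in §3. In §4 we specialize to a fixed polytope and construct the open set of counterexamples.

**2. Preliminaries.** All spaces are finite dimensional, and $C$ denotes a constant that may change from line to line.

DEFINITION 2.1. For $w\in M\subset R^N$, the tangent cone $T(w,M)$ is the closed cone of all limits of $(w_k-w)/t_k$ with $w_k\in M$ and $t_k\downarrow0$. The regular normal cone $\hat N(w,M)$ is its polar. For convex $M$ we write $N(w,M)$.

"Definable" means definable in a fixed o-minimal structure on the real field. Semialgebraic sets and functions are an example. Another is the structure generated by real analytic functions restricted to compact boxes.

PROPOSITION 2.1 (VAN DEN DRIES 1998, VAN DEN DRIES AND MILLER 1996).

(a) *Sets described by first order formulas in definable data are definable. A definable set-valued map with nonempty values has a definable selection.*

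(b) *The domain of a definable map is a finite disjoint union of definable $C^2$ manifolds on each of which the map is $C^2$.*

(c) *Dimension does not increase under definable maps or under closure. A definable family of sets of dimension at most $k$, over a base of dimension $l$, has total dimension at most $k+l$. A definable subset of a definable manifold has smaller dimension if its relative interior is empty.*

The next proposition is our means of excluding degenerate solutions.

PROPOSITION 2.2. *Let $Z\subset M\subset R^N$ and $X:Z\to R^N$ be definable. Suppose that*

(a) *$X(w)$ is orthogonal to $\hat N(w,M)$ for every $w\in Z$;*

(b) *no $C^1$ curve $\gamma:[0,\tau]\to Z$ with $\tau>0$ satisfies $\gamma'=X(\gamma)$.*

*Then $E(Z):=\{(w,\zeta):w\in Z,\ \zeta\in\hat N(w,M)\}$ has dimension less than $N$.*

PROOF. We use induction on $\dim Z$, starting from the empty set. By Proposition 2.1(b) we may assume that $Z$ is a $C^2$ manifold and that $X$ is $C^2$. Let $Z'$ be the set of points where $X$ is tangent to $Z$. If $Z'$ had a relative interior point, an integral curve through it would contradict (b). So $\dim Z'<\dim Z$, and $\dim E(Z')<N$ by induction.

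For $w\in Z\setminus Z'$, the cone $\hat N(w,M)$ is orthogonal to the tangent space of $Z$ and to $X(w)$. Its dimension is therefore at most $N-\dim Z-1$. Now apply Proposition 2.1(c). □

We also use the Farkas lemma and the error bound of Hoffman (1952) in the following form.

PROPOSITION 2.3. *Let $T$ be a polyhedral convex cone and $G$ a matrix. There is a constant $C$ with the following properties.*

(a) *If $\langle u,b\rangle\ge0$ for all $u\ge0$ with $-G^\top u\in N(0,T)$, then some $s\in T$ satisfies $Gs\le b$ and $\|s\|\le C\|b\|$.*

(b) *Every $v\in T$ lies within $C\|(Gv)_+\|$ of $\{d\in T:Gd\le0\}$.*

The generic results are proved under the following assumption.

**(A)** $\Omega_1$ is closed, $\Omega_2$ is compact, and $f,g_0,\dots,g_q$ are $C^3$ on an open set containing $\Omega_1\times\Omega_2$. All these sets and functions are definable.

DEFINITION 2.2. Let $\mathcal P$ be the space of polynomials in $y$ of degree at most $2n+2$, and let $P:=\mathcal P^{q+1}$. For $a\in R^{n+m}$ and $p=(p_0,\dots,p_q)\in P$, problem $\mathrm{BP}(a,p)$ has the data

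$$f_a(z):=f(z)+\langle a,z\rangle,\qquad g_i^p(x,y):=g_i(x,y)+p_i(y).$$

The sets $\Omega_1$ and $\Omega_2$ are not perturbed. A property is *generic* if it holds for all $(a,p)$ outside a definable set of dimension less than $N:=n+m+\dim P$.

A generic property thus holds on an open dense set of full measure. We write $S_p(x)$ for the perturbed solution set and put

$$M:=\{(p,x,y):x\in\Omega_1,\ y\in S_p(x)\}\subset R^N.$$

For $h\in\mathcal P$ let $h\mathbf 1:=(h,\dots,h)\in P$. For $w=(p,x,y)\in M$ define

$$\Phi_w(y'):=\max\{g_0^p(x,y')-g_0^p(x,y),\ g_1^p(x,y'),\dots,g_q^p(x,y')\},\qquad y'\in\Omega_2.$$

This function is nonnegative, and its zero set is $S_p(x)$. The following observation produces points of $M$ without any constraint qualification.

PROPOSITION 2.4. *Fix $p\in P$, $x\in\Omega_1$ and $\gamma\in R$. Let $\Psi:=\max\{g_0^p(x,\cdot)-\gamma,g_1^p(x,\cdot),\dots,g_q^p(x,\cdot)\}$ and $\nu:=\min_{\Omega_2}\Psi$. Then $S_{p-\nu\mathbf 1}(x)$ is nonempty and consists of minimizers of $\Psi$.*

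PROOF. A minimizer of $\Psi$ is feasible for the lower level problem with parameter $p-\nu\mathbf 1$, and its objective value is at most $\gamma$. By compactness this problem has solutions. Each of them satisfies $\Psi-\nu\le0$. □

**3. Generic calmness and necessary optimality conditions.** We begin with the exact penalty theorem. In its statement $S$, $\Gamma$ and $\Delta$ refer to the perturbed problem.

THEOREM 3.1. *Assume (A). For generic $(a,p)$, every local solution $\bar z=(\bar x,\bar y)$ of $\mathrm{BP}(a,p)$ has the following properties.*

(a) *$S(\bar x)$ has at most $n+1$ points.*

(b) *There is $\kappa>0$ such that, with $w=(p,\bar z)$,*

$$\Phi_w(y')\ge\kappa\operatorname{dist}(y',S(\bar x))^2\qquad\text{for all }y'\in\Omega_2. \tag{2}$$

(c) *$\bar z$ is partially calm of order $1/2$ relative to $\Gamma$.*

(d) *For each $\rho>0$, $\bar z$ is partially calm of order one relative to the set of $(x,y)\in\Gamma$ such that $y$ is optimal for the follower among the feasible points within distance $\rho$ of $y$.*

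The proof requires three lemmas.

LEMMA 3.1. *For $p$ outside a definable subset of $P$ of lower dimension, $|S_p(x)|\le n+1$ for all $x\in\Omega_1$.*

PROOF. Fix $x$ and $p_1,\dots,p_q$. Let $B$ be the set of $p_0$ for which the follower has at least $n+2$ solutions. Partition $B$ into manifolds on which the follower's value $V$ is a $C^2$ function of $p_0$.

If $y$ is a solution at $p_0$, then $V(p_0')\le g_0(x,y)+p_0'(y)$ for all $p_0'$, with equality at $p_0$. So the derivative of $V$ in a direction $h$ tangent to the manifold equals $h(y)$. Hence $h$ takes the same value at $n+2$ distinct points.

The evaluations at these points are linearly independent on $\mathcal P$. Thus $\dim B\le\dim\mathcal P-(n+1)$. Letting $x$ and $p_1,\dots,p_q$ vary gives a set of dimension less than $\dim P$, and we project it to $P$. □

LEMMA 3.2. *For generic $(a,p)$ and every local solution $\bar z$ of $\mathrm{BP}(a,p)$, there are a linear functional $\Lambda$ on $P$ and a constant $C$ such that*

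$$f_a(z)-f_a(\bar z)+\Lambda(p'-p)\ge-C\|p'-p\|^2\qquad\text{for all }(p',z)\in M\text{ near }(p,\bar z). \tag{3}$$

*In particular,*

$$-(\Lambda,\nabla f_a(\bar z))\in\hat N((p,\bar z),M). \tag{4}$$

PROOF. The set of parameters at which some local solution violates the assertion is definable. Suppose it has an interior point. By Proposition 2.1(a) and (b), on some open ball there are $C^2$ maps $z(a,p)$ and $\rho(a,p)>0$ such that $z(a,p)$ is a violating solution and is optimal within distance $\rho(a,p)$.

Fix $(a,p)$ in this ball. If $(p',z)\in M$ is close to $(p,z(a,p))$, then $\|z-z(a,p')\|<\rho(a,p')$. Hence $f_a(z)\ge f_a(z(a,p'))$. The right side is a $C^2$ function of $p'$, and its Taylor expansion gives (3). This is a contradiction. □

The next lemma holds however degenerate the lower level is. When $S_p(x)$ has at most $n+1$ points, put

$$\omega_w(y'):=\prod_{s\in S_p(x)}\|y'-s\|^2 .$$

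This polynomial belongs to $\mathcal P$, and it is bounded below by a positive multiple of $\operatorname{dist}(y',S_p(x))^2$.

LEMMA 3.3. *Let $w=(p,x,y)\in M$ with $|S_p(x)|\le n+1$. Then at least one of the following holds.*

(i) *$(\omega_w\mathbf 1,0,0)$ is orthogonal to $\hat N(w,M)$.*

(ii) *For some unit vector $\theta\in R^m$, $(0,0,\theta)$ is orthogonal to $\hat N(w,M)$.*

PROOF. Write $\Phi$, $\omega$, $S$ for $\Phi_w$, $\omega_w$, $S_p(x)$. Let $\Theta$ be the set of limits of $(y_k-y)/\|y_k-y\|$, where $y_k\to y$ in $\Omega_2\setminus\{y\}$ and $\Phi(y_k)=o(\|y_k-y\|^2)$. It is compact and may be empty. For $e\in R^m$ put

$$\ell_e(y'):=\langle e,y'-y\rangle+R\|y'-y\|^2,$$

with $R\ge0$ so large that $\ell_e>0$ on the finite set $S\setminus\{y\}$.

*Case* 1: $0\notin\operatorname{co}\Theta$. Choose $e$ with $\langle e,\theta\rangle\ge2$ on $\Theta$. By the definition of $\Theta$ there is $\kappa>0$ such that, for $y'\in\Omega_2$ near $y$,

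$$\langle e,y'-y\rangle\le\|y'-y\|\quad\Longrightarrow\quad\Phi(y')\ge\kappa\|y'-y\|^2. \tag{5}$$

Fix $\delta>0$. Let $h:=\delta\ell_e-\omega$ and $\nu_\varepsilon:=\min(\Phi+\varepsilon h)\le0$. Proposition 2.4 gives a minimizer $y_\varepsilon$ of $\Phi+\varepsilon h$ such that

$$(p+(\varepsilon h-\nu_\varepsilon)\mathbf 1,\ x,\ y_\varepsilon)\in M.$$

We have $0\le\Phi(y_\varepsilon)\le-\varepsilon h(y_\varepsilon)$. So every cluster point of $y_\varepsilon$ as $\varepsilon\downarrow0$ lies in $S$ and satisfies $\ell_e\le0$. Hence $r:=\|y_\varepsilon-y\|\to0$, and

$$0\le\Phi(y_\varepsilon)\le\varepsilon\bigl(Cr^2-\delta\langle e,y_\varepsilon-y\rangle\bigr).$$

For small $\varepsilon$ this forces $\langle e,y_\varepsilon-y\rangle\le r$. Then (5) gives $r\le2\delta\|e\|\varepsilon/\kappa$. It follows that $\nu_\varepsilon=O(\varepsilon^2)$.

Consequently $T(w,M)$ contains a vector $((\delta\ell_e-\omega)\mathbf 1,0,v_\delta)$ with $\|v_\delta\|\le2\delta\|e\|/\kappa$. Letting $\delta\downarrow0$ shows that $(-\omega\mathbf 1,0,0)$ is tangent.

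The opposite vector is tangent too. Indeed $\omega\ge0=\omega(y)$, so $y\in S_{p+\varepsilon\omega\mathbf 1}(x)$ for all $\varepsilon\ge0$. This proves (i).

*Case* 2: $0\in\operatorname{co}\Theta$. Let $\Theta'$ be the compact set of unit vectors $\theta$ with $(0,0,\theta)\in T(w,M)$. It suffices to show that $0\in\operatorname{co}\Theta'$. For if a combination of tangent vectors with positive coefficients vanishes, then each of them is orthogonal to $\hat N(w,M)$.

Suppose that $0\notin\operatorname{co}\Theta'$. The vectors $e$ with $\langle e,\cdot\rangle>0$ on $\Theta'$ form a nonempty open set. Write $0=\sum\lambda_j\theta_j$ with $\lambda_j>0$ and $\theta_j\in\Theta$, and choose such an $e$ with $\langle e,\theta_1\rangle\ne0$. Then $\langle e,\theta_j\rangle<0$ for some $j$.

Let $y_k$ be a sequence defining this $\theta_j$, and let $r_k:=\|y_k-y\|$. Choose $\varepsilon_k>0$ with $\varepsilon_k=o(r_k)$ and $\Phi(y_k)=o(\varepsilon_kr_k)$. Evaluation at $y_k$ shows that, for some $c>0$ and all large $k$,

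$$\nu_k:=\min(\Phi+\varepsilon_k\ell_e)\le-c\,\varepsilon_kr_k .$$

Proposition 2.4 gives minimizers $\tilde y_k$ and parameters $p_k=p+O(\varepsilon_k)$ with $(p_k,x,\tilde y_k)\in M$. Since $\Phi\ge0$,

$$\langle e,\tilde y_k-y\rangle\le\ell_e(\tilde y_k)\le-cr_k.$$

As in Case 1, $\tilde y_k\to y$. The last display also gives $\varepsilon_k=o(\|\tilde y_k-y\|)$. Hence a limit of $(\tilde y_k-y)/\|\tilde y_k-y\|$ belongs to $\Theta'$ and has nonpositive product with $e$. This contradicts the choice of $e$. □

PROOF OF THEOREM 3.1. Part (a) is Lemma 3.1.

(b) Consider the points $w\in M$ with $|S_p(x)|\le n+1$. Let $Z_1$ consist of those where alternative (i) of Lemma 3.3 holds and (2) fails for every $\kappa>0$. Let $Z_2$ consist of those where alternative (ii) holds. Both sets are definable, and together they contain every such point at which (2) fails. We apply Proposition 2.2 to each.

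On $Z_2$ choose $X(w)=(0,0,\theta(w))$ definably. Along an integral curve, $p$ and $x$ are constant while $y$ moves in $S_p(x)$. This is impossible because $S_p(x)$ is finite.

On $Z_1$ take $X(w)=(\omega_w\mathbf 1,0,0)$. Along an integral curve $w(t)$, both $x$ and $y$ are constant, and

$$\Phi_{w(t)}=\Phi_{w(0)}+\int_0^t\omega_{w(s)}\,ds .$$

The zero sets of these functions are finite and decrease with $t$. So they are constant on some interval $[t_0,t_1]$ with $t_0<t_1$, and so is $\omega_{w(t)}$. Then $\Phi_{w(t_1)}\ge(t_1-t_0)\omega_{w(t_1)}$, which gives (2). This contradicts $w(t_1)\in Z_1$.

Thus $E(Z_1\cup Z_2)$ has dimension less than $N$. The same holds for its image under

$$((p,z),(\zeta_p,\zeta_z))\mapsto(-\zeta_z-\nabla f(z),\,p).$$

If a local solution satisfies (a) and (4) but violates (2), then $(a,p)$ lies in this image. This proves (b).

(c) By (3) there are $\rho>0$ and $C_0$ such that

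$$f_a(z)\ge f_a(\bar z)-C_0\|p'-p\|\quad\text{if }(p',z)\in M,\ \|p'-p\|\le\rho,\ \|z-\bar z\|\le2\rho. \tag{6}$$

We take $\rho$ so small that $f$ is $C^3$ near the closed ball of radius $2\rho$ about $\bar z$. Let $z=(x,y)\in\Gamma$ with $\|z-\bar z\|\le\rho$, and put $t:=\Delta(z)^{1/2}$. If $t=0$, then (1) follows from (6). If $t$ exceeds a fixed positive number, then (1) holds for large $\mu$. So we may assume that $t$ is positive and small. Let

$$h(y'):=\langle\nabla_yf_a(z),y'-y\rangle+R\|y'-y\|^2 .$$

Choose $R$, independently of $z$, so large that $h(y')\le1$ implies

$$\|y'-y\|\le\rho\quad\text{and}\quad f_a(x,y')\le f_a(z)+h(y').$$

Add $th$ to the follower's objective only, and let $y_t$ solve the resulting lower level problem. Comparison with $y$ gives $th(y_t)\le\Delta(z)$, that is, $h(y_t)\le t$. For small $t$, (6) applies to $(x,y_t)$ and yields

$$f_a(z)+t\ge f_a(x,y_t)\ge f_a(\bar z)-C_0t\|h\|.$$

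Since $\|h\|$ is bounded uniformly in $z$, (c) follows.

(d) Let $z=(x,y)$ belong to the set described in (d). Adding $\Delta(z)\rho^{-2}\|\cdot-y\|^2$ to the follower's objective makes $y$ globally optimal. For small $\Delta(z)$, (3) therefore gives $f_a(z)\ge f_a(\bar z)-C\Delta(z)$. For other values of $\Delta(z)$ it suffices to increase $\mu$. □

REMARK 3.1. Some perturbation is needed. For $f=y$, $g_0=y^{2k}$ and $\Omega_2=[-1,1]$, the best order is $1/(2k)$.

For global solutions, a version of (c) needs neither definability nor smoothness.

PROPOSITION 3.1. *Suppose that $\Gamma$ is nonempty and compact, and that $f$ and $g_0$ are continuous. Replace $g_0$ by $g_0+tf$, and let $\varphi(t)$ and $\Delta_t$ be the resulting optimal value of (BP) and gap. For almost every $t\in R$ there is $\mu$ with $f+\mu\Delta_t^{1/2}\ge\varphi(t)$ on all of $\Gamma$.*

PROOF. Let $(x,y)\in\Gamma$ and $\tau>0$, and let $y'$ be an optimal response at $x$ for the parameter $t+\tau$. Comparison with $y$ gives

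$$\varphi(t+\tau)\le f(x,y')\le f(x,y)+\Delta_t(x,y)/\tau .$$

Taking $\Delta_t(x,y)=0$ shows that the bounded function $\varphi$ is nonincreasing. So it is differentiable almost everywhere. At a point of differentiability, $\varphi(t+\tau)\ge\varphi(t)-C\tau$ for all $\tau>0$. If $\Delta_t(x,y)>0$, take $\tau=\Delta_t(x,y)^{1/2}$. □

We turn to multipliers. Fix a generic $(a,p)$, and from now on write $f$, $g_i$ for the perturbed data. Let $\Omega_2$ be a polytope, and let $\bar z$ be a local solution. Write $S(\bar x)=\{y^0,\dots,y^k\}$ with $y^0=\bar y$ and $k\le n$. Define

$$L(x,y,u):=\sum_{i=0}^qu_ig_i(x,y),\qquad I_j:=\{0\}\cup\{i\ge1:g_i(\bar x,y^j)=0\},$$

$$U_j:=\{u\in R_+^{q+1}: u_i=0\text{ for }i\notin I_j,\ -\nabla_yL(\bar x,y^j,u)\in N(y^j,\Omega_2)\},$$

$$K:=\{d\in T(\bar y,\Omega_2):\langle\nabla_yg_i(\bar z),d\rangle\le0\text{ for }i\in I_0\}.$$

Thus $U_j$ is the cone of Fritz John multipliers at $y^j$, and $K$ is the follower's critical cone at $\bar y$.

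THEOREM 3.2. *Assume (A), and let $\Omega_1$ be convex and $\Omega_2$ a polytope. For a generic problem and every local solution $\bar z$, there exist*

* *multipliers $u^j\in U_j$ for $j=1,\dots,k$,*
* *finitely many pairs $(\bar u^l,d^l)\in U_0\times K$,*
* *numbers $\beta_i$ for $i\in I_0$, with $\beta_0=\sum_{j\ge1}u_0^j$,*

*such that the function*

$$\mathcal L(x,y):=f(x,y)+\sum_{i\in I_0}\beta_ig_i(x,y)-\sum_l\langle\nabla_yL(x,y,\bar u^l),d^l\rangle-\sum_{j=1}^kL(x,y^j,u^j)$$

*satisfies*

$$0\in\nabla_x\mathcal L(\bar z)+N(\bar x,\Omega_1),\qquad\nabla_y\mathcal L(\bar z)\in\operatorname{span}N(\bar y,\Omega_2).$$

The proof rests on a supply of tangent vectors to $M$. Put $T:=T(\bar y,\Omega_2)$. For $h\in P$ and $\dot z=(\dot x,\dot y)$ with $\dot x\in\Omega_1-\bar x$ and $\dot y\in T\cap(-T)$, define

$$c_i:=h_i(\bar y)+\nabla g_i(\bar z)\dot z,\qquad A_i:=\nabla h_i(\bar y)+\nabla(\nabla_yg_i)(\bar z)\dot z,$$

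$$H_{ji}:=h_i(y^j)+\nabla_xg_i(\bar x,y^j)\dot x .$$

LEMMA 3.4. *Suppose that (2) holds and that*

(a) *$c_i=0$ for $i\in I_0$;*

(b) *$\sum_iu_i\langle A_i,d\rangle\ge0$ for all $u\in U_0$ and $d\in K$;*

(c) *$\sum_iu_iH_{ji}\ge0$ for all $u\in U_j$ and $j=1,\dots,k$.*

*Then $(h,\dot z)\in T((p,\bar z),M)$.*

PROOF. Since the tangent cone is closed, it suffices to treat $h^\delta:=h+\delta\|\cdot-\bar y\|^2\mathbf 1$ for fixed $\delta>0$. This change leaves $c_i$ and $A_i$ as they are. Put $G_0:=g_0(\bar x,\cdot)-V(\bar x)$ and $G_i:=g_i(\bar x,\cdot)$ for $i\ge1$, so that $\Phi_{(p,\bar z)}=\max_iG_i$.

Let $(x_\varepsilon,y_\varepsilon):=\bar z+\varepsilon\dot z$. By (a), we can add constants of size $O(\varepsilon^2)$ to the functions $g_i+\varepsilon h_i^\delta$ so that the resulting functions $g_i^\varepsilon$ satisfy

$$g_i^\varepsilon(x_\varepsilon,y_\varepsilon)=g_i(\bar z),\qquad i\in I_0.$$

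Apply Proposition 2.4 to these functions at $x_\varepsilon$, with $\gamma=V(\bar x)$. The function $\Psi$ vanishes at $y_\varepsilon$, so its minimum $\nu_\varepsilon$ is nonpositive. Let $\tilde y_\varepsilon$ be a minimizer supplied by that proposition. We shall show that $\tilde y_\varepsilon-y_\varepsilon=O(\varepsilon^2)$. Then $\nu_\varepsilon=O(\varepsilon^2)$ by Lipschitz continuity, and the lemma follows.

Every cluster point of $\tilde y_\varepsilon$ lies in $S(\bar x)$. Suppose that $\tilde y_\varepsilon\to y^j$ with $j\ge1$ along a subsequence. Then

$$G_i(\tilde y_\varepsilon)+\varepsilon\bigl(H_{ji}+\delta\|y^j-\bar y\|^2\bigr)\le o(\varepsilon),\qquad i\in I_j.$$

By (c) and Proposition 2.3(a), some $s\in T(y^j,\Omega_2)$ satisfies $\langle\nabla G_i(y^j),s\rangle\le H_{ji}$ for $i\in I_j$. For small $\varepsilon$, the point $\tilde y_\varepsilon+\varepsilon s$ lies in $\Omega_2$ and makes every $G_i$ negative. This contradicts $\Phi_{(p,\bar z)}\ge0$.

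Hence $v:=\tilde y_\varepsilon-y_\varepsilon$ tends to zero. It lies in $T$ because $-\dot y\in T$. With $r:=\|v\|$, Taylor's formula gives

$$G_i(\bar y+v)+\varepsilon\langle A_i,v\rangle\le C(\varepsilon r^2+\varepsilon^2r),\qquad i\in I_0. \tag{7}$$

In particular $\langle\nabla G_i(\bar y),v\rangle\le C(r^2+\varepsilon r)$. By Proposition 2.3(b) there is $d\in K$ with $\|v-d\|\le C(r^2+\varepsilon r)$. By (b) and Proposition 2.3(a) there is $s\in T$ with

$$\|s\|\le Cr,\qquad\langle\nabla G_i(\bar y),s\rangle\le\langle A_i,d\rangle\quad(i\in I_0).$$

Together with (7), these estimates give

$$G_i(\bar y+v+\varepsilon s)\le C(\varepsilon r^2+\varepsilon^2r),\qquad i\in I_0.$$

The point $\bar y+v+\varepsilon s$ lies in $\Omega_2$, and the remaining $G_i$ are negative there. So (2) yields $\kappa r^2/2\le C(\varepsilon r^2+\varepsilon^2r)$ for small $\varepsilon$. Hence $r=O(\varepsilon^2)$. □

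PROOF OF THEOREM 3.2. By (4), every tangent vector from Lemma 3.4 satisfies

$$\Lambda(h)+\nabla f(\bar z)\dot z\ge0. \tag{8}$$

First take $\dot z=0$. The cones $U_j$ and $K$ are finitely generated, so conditions (a)–(c) of the lemma define a polyhedral cone of directions $h$. By the Farkas lemma,

$$\Lambda(h)=-\sum_{i\in I_0}\beta_ih_i(\bar y)+\sum_l\sum_i\bar u_i^l\langle\nabla h_i(\bar y),d^l\rangle+\sum_{j\ge1}\sum_iu_i^jh_i(y^j) \tag{9}$$

for some $\beta_i\in R$, $(\bar u^l,d^l)\in U_0\times K$ and $u^j\in U_j$. Adding a constant to $g_0$ does not change the solution sets. So $\Lambda(1,0,\dots,0)=0$, which is the formula for $\beta_0$.

Now let $\dot x\in\Omega_1-\bar x$ and $\dot y\in T\cap(-T)$ be arbitrary. A polynomial in $\mathcal P$ can have any prescribed value and gradient at $\bar y$, and any prescribed values at $y^1,\dots,y^k$. Choose $h$ so that all $c_i$, $A_i$ and $H_{ji}$ with $j\ge1$ vanish. Then (8) and (9) give $\nabla\mathcal L(\bar z)\dot z\ge0$, which is the assertion. □

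REMARK 3.2. We claim no sign for $\beta_i$ with $i\ge1$. We also do not know whether a single multiplier $\bar u$ always suffices generically. It does when $U_0$ is a ray, for instance under linear independence of the active constraints at $\bar y$.

**4. Applications to the combined program.** Now let $q=0$ and $g:=g_0$, and let $\Omega_2$ be a polytope. This is the setting of Theorem 3.2 of Ye and Ye (1997) for a polytope, with $F=-\nabla_yg$. The difference is that the follower must solve a possibly nonconvex problem globally. Put $Q:=\nabla^2_{yy}g(\bar z)$ and

$$\mathcal S_Q(b):=\operatorname*{argmin}_{d\in K}\ \bigl\{\langle b,d\rangle+\tfrac12\langle d,Qd\rangle\bigr\}.$$

THEOREM 4.1. *Assume (A) with $q=0$, $\Omega_1$ convex and $\Omega_2$ a polytope. For a generic problem and every local solution $\bar z$, we have $\langle d,Qd\rangle>0$ for all $d\in K\setminus\{0\}$. Moreover there are $\eta\in K$ and $\lambda_1,\dots,\lambda_k\ge0$ such that*

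$$0\in\nabla_xf(\bar z)-\nabla_x\langle\nabla_yg,\eta\rangle(\bar z)+\sum_{j=1}^k\lambda_j\bigl(\nabla_xg(\bar z)-\nabla_xg(\bar x,y^j)\bigr)+N(\bar x,\Omega_1), \tag{10}$$

$$\langle\nabla_yf(\bar z),d\rangle+\langle\eta,b\rangle\ge0\qquad\text{for all }b\in R^m,\ d\in\mathcal S_Q(b). \tag{11}$$

PROOF. The first assertion follows from (2). In the present case (9) reads

$$\Lambda(h)=\langle\nabla h(\bar y),\eta\rangle+\sum_{j\ge1}\lambda_j\bigl(h(y^j)-h(\bar y)\bigr)$$

with $\eta\in K$ and $\lambda_j\ge0$. Theorem 3.2 then gives (10).

To prove (11), let $d\in\mathcal S_Q(b)$ and write $\vartheta(d'):=\langle b,d'\rangle+\frac12\langle d',Qd'\rangle$. Choose $h\in\mathcal P$ vanishing on $S(\bar x)$ with $\nabla h(\bar y)=b$. Let $\pi:=\prod_{j\ge1}\|\cdot-y^j\|^2$. For $\delta\in(0,1)$ and $R>0$ put

$$h_\varepsilon:=h+\delta\|\cdot-\bar y\|^2+R\,\pi\,\|\cdot-\bar y-\varepsilon d\|^2\in\mathcal P .$$

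Let $y_\varepsilon=\bar y+\varepsilon d_\varepsilon$ minimize $g(\bar x,\cdot)-V(\bar x)+\varepsilon h_\varepsilon$ on $\Omega_2$. The constants below do not depend on $R$.

Evaluation at $\bar y+\varepsilon d$ shows that the minimum is at most $\varepsilon^2\vartheta(d)+C\varepsilon^3$. Because of the term in $\delta$, this forces $y_\varepsilon\to\bar y$. By (2) it then gives $\|d_\varepsilon\|\le C$.

Proposition 2.3(b) gives $\operatorname{dist}(d_\varepsilon,K)\le C\langle\nabla_yg(\bar z),d_\varepsilon\rangle$. Since $\vartheta$ is Lipschitz on bounded sets, for small $\varepsilon$ we have

$$\varepsilon\langle\nabla_yg(\bar z),d_\varepsilon\rangle+\varepsilon^2\vartheta(d_\varepsilon)\ge\varepsilon^2\vartheta(d).$$

By Taylor's formula, the minimum is therefore at least

$$\varepsilon^2\vartheta(d)-C\varepsilon^3+R\,\pi(y_\varepsilon)\,\varepsilon^3\|d_\varepsilon-d\|^2 .$$

Comparing the two bounds gives $\limsup\|d_\varepsilon-d\|^2\le C/R$.

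So $M$ has a tangent vector $(h+(\delta+R\pi)\|\cdot-\bar y\|^2,\,0,\,d_R)$ with $\|d_R-d\|^2\le C/R$. By (4) and the formula for $\Lambda$,

$$\langle\nabla_yf(\bar z),d_R\rangle+\langle\eta,b\rangle+\delta\sum_{j\ge1}\lambda_j\|y^j-\bar y\|^2\ge0 .$$

Let $R\to\infty$ and then $\delta\downarrow0$. □

REMARK 4.1. Suppose that $Q$ is positive semidefinite on $\operatorname{span}K$. Then $d\in\mathcal S_Q(-Qd)$ for every $d\in K$, so (11) gives $\langle\nabla_yf(\bar z)-Q\eta,d\rangle\ge0$ on $K$. Together with $\eta\in K$, this is the sign condition of strong stationarity. It implies the coderivative inclusion of Ye and Ye (1997) with the multiplier $-\eta$.

COROLLARY 4.1. *In Theorem 4.1, suppose that $Q$ is positive definite on $\operatorname{span}K$. Then the combined program is partially calm of order one at $\bar z$. This applies whenever $\bar y$ lies on at most one facet of $\Omega_2$. In particular it applies to all local solutions of a generic problem with $m=1$, for every $n$.*

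PROOF. Let $y$ be stationary for $(P_x)$, with $(x,y)$ near $\bar z$. A polytope has finitely many normal cones, so $-\nabla_yg(\bar z)\in N(y,\Omega_2)$. Hence $y-\bar y\in K$. Two such points $y,y'$ for the same $x$ satisfy

$$0\ge\langle\nabla_yg(x,y)-\nabla_yg(x,y'),y-y'\rangle\ge c\|y-y'\|^2$$

with $c>0$, so they coincide.

Fix a small ball about $\bar y$. By (2), for $x$ near $\bar x$, a minimizer of $g(x,\cdot)$ over the part of $\Omega_2$ in this ball lies in the interior of the ball. It is therefore stationary and equals $y$. Now apply Theorem 3.1(d).

If $\bar y$ lies on at most one facet, then $\operatorname{span}K=K\cup(-K)$. The first assertion of Theorem 4.1 then gives positive definiteness. □

With two facets the situation changes. Let $n,m\ge2$, $\Omega_1=[-\frac12,\frac12]^n$, $\Omega_2=[0,1]^m$, and

$$f^\circ:=x_1+x_2+4(y_1+y_2)+\sum_{i\ge3}x_i^2,$$

$$g^\circ:=x_1y_1+x_2y_2+\tfrac12(y_1^2+y_2^2)+5y_1y_2+\sum_{i\ge3}y_i .$$

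THEOREM 4.2. *There is $\varepsilon>0$ such that the following holds whenever $f$ and $g$ are within $\varepsilon$ of $f^\circ$ and $g^\circ$ in $C^2(\Omega_1\times\Omega_2)$. Problem (BP) has a global solution, and every global solution $\bar z$ has these properties.*

(a) *$\bar x$ is interior to $\Omega_1$, and $S(\bar x)=\{0\}$.*

(b) *The combined program is not partially calm of any order $\alpha>1/2$ at $\bar z$. This remains true if $\Gamma'$ contains only strict local minimizers of the follower that satisfy strict complementarity and the second order sufficient condition.*

(c) *$\bar z$ is not C-stationary for the combined program. In particular it is not M-stationary.*

PROOF. The constants in $O(\cdot)$ depend only on $n$ and $m$. Since $\partial g/\partial y_i>0$ for $i\ge3$, the follower sets these variables to zero. We do likewise and regard $y$ as a point of $[0,1]^2$. Write $x=(\xi,x')$ with $\xi\in R^2$, and put

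$$u:=\Bigl(\frac{\partial g}{\partial y_1},\frac{\partial g}{\partial y_2}\Bigr)(x,y),\qquad Q^\circ:=\begin{pmatrix}1&5\\5&1\end{pmatrix}.$$

The map $u$ is $O(\varepsilon)$-close in $C^1$ to $\xi+Q^\circ y$. By the contraction principle, for each $x'$ and all small $y$ and $u$ there is a unique $\xi$ producing this value of $u$. It depends continuously on $(x',y,u)$.

Let $\bar\xi(x')=O(\varepsilon)$ correspond to $y=u=0$, and let $\bar f(x'):=f(\bar\xi(x'),x',0)$. For all $(x,y)$, the mean value theorem gives

$$\xi-\bar\xi(x')=u-Q^\circ y+O(\varepsilon)(\|u\|+\|y\|),$$

$$f(x,y)-\bar f(x')=u_1+u_2-2(y_1+y_2)+O(\varepsilon)(\|u\|+\|y\|). \tag{12}$$

Also $\langle y,Q^\circ y\rangle\ge\|y\|^2$ for $y\ge0$. With $t:=\|\xi-\bar\xi(x')\|$, Taylor's formula therefore gives

$$\tfrac14\|y\|^2-Ct\|y\|\le g(x,y)-g(x,0)\le C\|y\|^2+Ct\|y\|. \tag{13}$$

In particular $S(\bar\xi(x'),x')=\{0\}$.

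(a) Let $y\in S(x)$. If $y_i=1$, then $u_i\ge\frac12-O(\varepsilon)>0$, which is impossible. Hence $u\ge0$ and $u_iy_i=0$ for $i=1,2$. The second derivative of $g$ in the direction $(1,-1)$ is $-8+O(\varepsilon)$, so $y_1$ and $y_2$ are not both positive. If $y=(s,0)$ with $s>0$, then global optimality gives

$$0\le g(x,(0,s))-g(x,(s,0))=su_2-(4+O(\varepsilon))s^2 .$$

Thus $u_2\ge3s$. The case $y=(0,s)$ is symmetric. In all cases $u_1+u_2\ge3(y_1+y_2)$, and (12) yields

$$f(x,y)\ge\bar f(x')+\tfrac14(u_1+u_2).$$

So $(\bar\xi(x'),x',0)$ is the unique best feasible point with the given $x'$. The global solutions are exactly these points for which $x'$ minimizes the continuous function $\bar f(x')=\|x'\|^2+O(\varepsilon)$. This proves existence and (a).

(b) Keep $x'$ at its value in $\bar z$. For small $s>0$, let $z_s$ be the point with $y=(s,0)$ and $u=(0,s)$. Then $\|z_s-\bar z\|=O(s)$.

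At $z_s$ the follower's only free variable is $y_1$. The first derivative in that variable is zero and the second is positive. All active bounds have positive multipliers. So $z_s$ belongs to the smaller set $\Gamma'$ described in (b). By (12) and (13),

$$f(z_s)\le f(\bar z)-s/2,\qquad\Delta(z_s)\le Cs^2 .$$

Hence (1) fails for every $\mu$ and every $\alpha>1/2$.

(c) Since $S(\bar x)$ is a singleton, the generalized gradient of $V$ at $\bar x$ is $\{\nabla_xg(\bar z)\}$ (Clarke 1983, §2.8). So the generalized gradient of $\Delta$ at $\bar z$ has zero components in $x$, $y_1$ and $y_2$. The multiplier of the constraint $\Delta\le0$ therefore drops out of the corresponding equations.

C-stationarity then requires a vector $\eta$ with $\eta_i=0$ for $i\ge3$ such that

$$\nabla_xf(\bar z)=\nabla_x\langle\nabla_yg,\eta\rangle(\bar z),\qquad\eta_i\,(\nabla_yf(\bar z)-Q\eta)_i\ge0\quad(i=1,2).$$

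The equation forces $\eta_i=1+O(\varepsilon)$ for $i=1,2$. Then $(\nabla_yf(\bar z)-Q\eta)_i=-2+O(\varepsilon)$, and the inequality fails. □

REMARK 4.2. Parts (a) and (b) persist, with $0$ replaced by the displaced vertex, when the constraints are perturbed too. On a neighborhood of the box, replace the slacks $y_i$ and $1-y_i$ by $C^2$-close functions $\sigma_i(x,y)$ and $\tau_i(x,y)$. The coordinates $\sigma_i/(\sigma_i+\tau_i)$ are $C^2$-close to $y_i$, and they map the perturbed feasible set onto $[0,1]^m$. This reduces the problem to Theorem 4.2.

The next result shows that (11) is the right replacement for the usual sign conditions.

PROPOSITION 4.1. *Let $n=m$, $\Omega_1=[-1,1]^m$, $\Omega_2=[0,1]^m$ and $K=R^m_+$. Let $Q$ be symmetric with $\langle d,Qd\rangle>0$ on $K\setminus\{0\}$. Suppose that $c,\eta\in R^m$ satisfy*

$$\langle c,d\rangle+\langle\eta,b\rangle>0\qquad\text{whenever }d\in\mathcal S_Q(b)\text{ and }(b,d)\ne0. \tag{14}$$

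*If $(f,g)$ is sufficiently $C^2$-close to*

$$\bigl(\langle\eta,x\rangle+\langle c,y\rangle,\ \ \langle x,y\rangle+\tfrac12\langle y,Qy\rangle\bigr),$$

*then the point $(\bar x,0)$ with $\nabla_yg(\bar x,0)=0$ is a strict local solution of (BP).*

PROOF. As in the preceding proof, $\bar x$ exists and $S(\bar x)=\{0\}$. Suppose the assertion fails for a sequence of data $(f_k,g_k)$ converging to the displayed pair. Then there are feasible points $(\bar x_k,0)+t_k(b_k,d_k)$, with $t_k\downarrow0$ and $\|(b_k,d_k)\|=1$, at which $f_k$ is at most $f_k(\bar x_k,0)$.

Pass to a limit $(b,d)$. The functions

$$d'\mapsto t_k^{-2}\bigl[g_k(\bar x_k+t_kb_k,\,t_kd')-g_k(\bar x_k+t_kb_k,\,0)\bigr]$$

converge locally uniformly on $K$ to $\langle b,d'\rangle+\frac12\langle d',Qd'\rangle$. Hence $d\in\mathcal S_Q(b)$. Also $\langle c,d\rangle+\langle\eta,b\rangle\le0$, contrary to (14). □

REMARK 4.3. Every pair $(c,\eta)$ satisfying the nonstrict form of (14) is a limit of pairs satisfying (14). To see this, let $e=(1,\dots,1)$. Every $d\in\mathcal S_Q(b)$ satisfies $d\ge0$ and $b+Qd\ge0$. So the pair $(e+Qe,\,e)$ satisfies (14), and one may add a small multiple of it to $(c,\eta)$.

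In Proposition 4.1 the multiplier in (10) is unique and close to $\eta$. Hence, when the critical cone is an orthant, no closed condition on $(Q,\nabla_yf,\eta)$ that is stronger than (11) can be generically necessary.

EXAMPLE 4.1. Take $n=m=2$ and $(f,g)=(f^\circ,g^\circ)$. The lower level is a parametric quadratic program as in Corollary 4.1 of Ye and Ye (1997), except that $Q^\circ$ is indefinite. The solution is the origin, and (10) gives $\eta=(1,1)$.

For $s>0$, the point $d=(s,0)$ is stationary for the quadratic program defining $\mathcal S_Q(b)$ exactly when $b_1=-s$ and $b_2\ge-5s$. It is globally optimal exactly when $b_1=-s$ and $b_2\ge-s$. The left side of (11) equals $3s+b_2$. This is at least $2s$ on the globally optimal pairs, so (11) holds there. On the stationary pairs it falls to $-2s$.

The two kinds of pairs differ in the follower's objective only by a term of order $s^2$. A linear penalty on the gap cannot offset the leader's gain of order $s$, whereas a square root penalty can.
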